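\documentclass[aps,pra,10pt,tightenlines,eqsecnum,notitlepage,onecolumn]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm,braket,times}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}

\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\trace}{\operatorname{tr}}
\newcommand{\real}{\operatorname{Re}}
\newcommand{\imag}{\operatorname{Im}}
\newcommand{\var}{\operatorname{Var}}
\newcommand{\expect}{\mathbb E}

\begin{document}

\title{Least favorable lines and the attainability of the Bayesian
Cram\'er-Rao bound in quantum metrology}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
I show that the Bayesian Cram\'er-Rao bound along a single straight
line in the parameter space determines the best possible precision of
a quantum sensor. The result holds for any linear parameter of a
convex family of quantum channels or master equations, with
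arbitrarily many nuisance parameters and arbitrary quantum control. It
fixes the minimax root-mean-square error to within a factor of 8,
whatever the dimension, the sample size, or the convergence rate. The
matching measurement uses no feedback and accumulates the signal in
the momentum of a pointer. For waveform estimation with a Markovian
sensor, the same factor holds for the Bayesian error under every
Gaussian prior with continuous paths. The method also gives two exact
results. One is the Heisenberg limit in the presence of unknown noise
and unknown Hamiltonian terms. The other is that, for an ensemble of
noise-limited sensors, a single measurement asymptotically attains the
quantum Cram\'er-Rao bound for all linear functionals of the waveform
at once.
\end{abstract}

\maketitle

\section{Introduction}

Bayesian Cram\'er-Rao bounds \cite{vantrees,gill95} hold for biased
estimators, finite samples, and singular models, which makes them a
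natural source of quantum limits. Tsang \cite{tsang20} optimized the
Gill-Levit family of these bounds, wrote the prior as a squared
wavefunction, and applied the results to quantum waveform estimation
and imaging. He left aside whether the bounds can be attained, and he
proposed extending them to infinitely many parameters in order to find
slow convergence rates systematically. This work answers both
questions for convex models.

Let $\Theta$ be a convex subset of a real vector space of any
dimension, and let the parameter of interest
$\beta:\Theta\to\mathbb R$ be affine. Everything else about
$\theta\in\Theta$ is a nuisance. An experimenter has one use of each
of $n$ quantum channels
$\mathcal E_1(\theta),\dots,\mathcal E_n(\theta)$, which are affine in
$\theta$ and need not be identical. Each channel has a
finite-dimensional input space and a separable output space. A quantum
state counts as a channel with a one-dimensional input.

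A \emph{strategy} prepares a state, applies the channels in any fixed
order with arbitrary ancillas and operations in between, and ends with
a measurement outcome $X$ and an estimate $\check\beta(X)$. This
covers entangled inputs, error correction, and adaptive measurements.
The risk and the minimax risk are
\begin{align}
\mathsf R(\theta) &\equiv
\expect_\theta\big[\check\beta(X)-\beta(\theta)\big]^2,
&
\mathsf R_* &\equiv
\inf_{\text{strategies}}\ \sup_{\theta\in\Theta}\mathsf R(\theta).
\end{align}

Call $(\theta,v)$ a \emph{chord} if $\theta\pm v\in\Theta$, and put
$u(v)\equiv\beta(\theta+v)-\beta(\theta)$. Let $\mathsf F(\tau)$ be
the Fisher information of $X$ in the submodel $\theta+\tau v$, where
$-1<\tau<1$. For a prior density $\psi(\tau)^2$ that vanishes at the
endpoints, the Bayesian Cram\'er-Rao bound in the wave picture of
Ref.~\cite{tsang20} reads
\begin{align}
\int\mathsf R(\theta+\tau v)\psi^2d\tau
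&\ge\mathsf B\equiv
\frac{u(v)^2}{\int(\mathsf F\psi^2+4\psi'^2)d\tau}.
\label{BCRB}
\end{align}
Take the infimum of $\mathsf B$ over strategies, then the supremum
over chords and $\psi$, and call the result $\mathsf B_*$. Clearly
$\mathsf B_*\le\mathsf R_*$.

Both quantities turn out to be governed by what happens to a single
channel when the parameter is displaced in an imaginary direction. For
complex $z$, let
$\mathcal E_t(\theta+zv)\equiv\mathcal E_t(\theta)+
z[\mathcal E_t(\theta+v)-\mathcal E_t(\theta)]$. Define the
\emph{action} of a chord and the \emph{modulus} of the model by
\begin{align}
\Lambda(\theta,v) &\equiv
\sum_{t=1}^n\big[\norm{\mathcal E_t(\theta+iv)}_\diamond-1\big],
\label{action}
\\
\mathsf M(s) &\equiv
\sup\{u(v):\theta\pm v\in\Theta,\ \Lambda(\theta,v)\le s\},
\qquad
\mathsf M\equiv\mathsf M(\pi).
\label{modulus}
\end{align}
Here $\norm{\cdot}_\diamond$ is the diamond norm \cite{watrous}, with
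non-Hermitian inputs allowed, and $\pi=3.14\dots$. The main result,
Theorem~\ref{thm_main}, is
\begin{align}
\frac{\mathsf M}{8}\le\sqrt{\mathsf B_*}\le\sqrt{\mathsf R_*}
\le\mathsf M.
\label{main}
\end{align}
No regularity condition or limit is involved, and the constants do not
depend on the number of nuisance parameters.

Section~\ref{sec_lower} proves the lower bound by complex analysis.
Section~\ref{sec_pointer} constructs a measurement that does for
channels what the sample mean does for classical data, and
Sec.~\ref{sec_lines} tunes it by convex duality to give the upper
bound. Section~\ref{sec_time} turns to continuous time. There I find
the exact Heisenberg limit with nuisance parameters
(Theorem~\ref{thm_HL}), the Bayesian error of waveform estimation to
within a universal factor (Theorem~\ref{thm_gauss}), and its exact
asymptotic value for noise-limited sensors (Theorem~\ref{thm_exact}).

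The closest prior works are classical. Stein \cite{stein56} proposed
that a problem is as hard as its hardest one-dimensional submodel, and
Donoho and Liu \cite{donoho91} proved this for the convergence rates
of linear functionals over convex classes of distributions. Juditsky
and Nemirovski \cite{juditsky09} and Polyanskiy and Wu
\cite{polyanskiy} obtained finite-sample versions by duality, and
Proposition~\ref{prop_dual} is modeled on their arguments. Those
results rest on estimators that are sums over independent
observations, which cannot reach the Heisenberg limit. The existing
quantum semiparametric theory \cite{tad20,tsang26} is local and
concerns the parametric rate.

For channels and master equations, the largest Fisher information
about one parameter is known asymptotically
\cite{fujiwara08,demkowicz17,zhou18,zhou20,zhou21,kurdzialek23}, and
the theory has recently been extended to time-dependent signals
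\cite{previdi26} and uncertain noise \cite{luo26}. I borrow from Zhou
and Jiang \cite{zhou21} the idea of reducing a channel to a dephasing
qubit. These results are again local, in that the protocols are tuned
to a known operating point. Finite-sample minimax lower bounds appear
in Ref.~\cite{huang25}, and the factor of $\pi$ in the noiseless
Heisenberg limit is due to G\'orecki and coworkers \cite{gorecki20}.

For waveforms, the quantum Cram\'er-Rao bound is due to Tsang,
Wiseman, and Caves \cite{twc}, and further lower bounds are given in
Refs.~\cite{tsang13,berry15}. Attainability has been studied for
linear devices \cite{twc,gardner24}, noiseless phase shifts
\cite{kura20}, and atomic magnetometers \cite{amoros21}. I know of no
earlier matching bounds for general Markovian sensors.

\section{\label{sec_lower}Imaginary displacements}

The action is nonnegative, since $\mathcal E_t(\theta+iv)$ preserves
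the trace. It is jointly convex in $(\theta,v)$ and vanishes at $v=0$.
Taking Hermitian conjugates of the input and the output shows that it
is even in $v$. For $n$ copies of a full-rank state in finite
dimension, the leading term of $\Lambda$ for small $v$ is half the
Helstrom information along $v$, but in general $\Lambda$ is not
quadratic. Its link to the Fisher information is the following
inequality, whose proof uses a factorization of Fej\'er-Riesz type.

\begin{proposition}
\label{prop_circle}
Let $f(x|z)$ be entire in $z$ for each $x$, and let it be a
probability density with respect to $\mu$ for real
$z\in[\tau-r,\tau+r]$. Then its Fisher information obeys
\begin{align}
\mathsf F(\tau)\le\frac{4}{r^2}
\left[\int_0^{2\pi}\frac{d\phi}{2\pi}
\int\big|f(x|\tau+re^{i\phi})\big|d\mu(x)-1\right].
\end{align}
\end{proposition}

\begin{proof}
Fix $x$ and put $g(\zeta)=f(x|\tau+r\zeta)$. It suffices to prove
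\begin{align}
\frac{g'(0)^2}{g(0)}\le
4\left[\int_0^{2\pi}|g(e^{i\phi})|\frac{d\phi}{2\pi}-g(0)\right]
\label{pointwise}
\end{align}
and integrate over $x$. If $g(0)=0$, then $g'(0)=0$ and the left-hand
side is zero by convention, so assume $g(0)>0$.

The function $g$ has finitely many zeros in the open unit disk. As
$g\ge0$ on $[-1,1]$, the nonreal zeros come in conjugate pairs and the
real zeros have even multiplicity. Let $b$ be the Blaschke product
formed from the zeros in the upper half disk and half of the real
zeros, and write $b^*(\zeta)=\overline{b(\bar\zeta)}$. Then $g/(bb^*)$
is bounded and zero-free in the disk and positive on $(-1,1)$, so it
has an analytic square root $w$ with $w=w^*$.

The function $\chi=bw=\sum_kc_k\zeta^k$ satisfies $g=\chi\chi^*$ in
the disk and $|\chi|^2=|g|$ on the circle. Hence $g(0)=|c_0|^2$ and
$g'(0)=2\real(\bar c_0c_1)$, and the left-hand side of
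Eq.~(\ref{pointwise}) is at most $4|c_1|^2$. By Parseval's identity,
the right-hand side is $4\sum_{k\ge1}|c_k|^2$.
\end{proof}

\begin{proposition}
\label{prop_lower}
For any strategy and any chord, the outcome density of the submodel
extends to an entire function $f(x|z)$ with
\begin{align}
\int|f(x|z)|d\mu(x)\le e^{\Lambda(\theta,v)|\imag z|}
\qquad\text{if}\quad|\real z|+|\imag z|\le1.
\label{square}
\end{align}
If $\Lambda(\theta,v)\le\pi$, then
\begin{align}
\mathsf F(\tau)\le\frac{12}{1-|\tau|}+25,
\label{Fbound}
\end{align}
and the wavefunction $\psi=\sqrt{15}(1-\tau^2)/4$ gives
$\mathsf B\ge u(v)^2/64$.
\end{proposition}

\begin{proof}
Substitute $\mathcal E_t(\theta+zv)$ for each channel in the strategy.
The final operator $\varrho(z)$ is a polynomial in $z$ with Hermitian
trace-class coefficients. The measurement turns these coefficients
into finite signed measures. Their densities with respect to a common
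dominating measure $\mu$ define $f(x|z)$. Outside a null set of $x$,
this function is nonnegative at all rational $z\in[-1,1]$, and hence
on the whole interval.

Channels and measurements do not increase the trace norm of any
operator, so
\begin{align}
\int|f(x|z)|d\mu\le\norm{\varrho(z)}_1
\le\prod_t\norm{\mathcal E_t(\theta+zv)}_\diamond
\le\exp\sum_t\big[\norm{\mathcal E_t(\theta+zv)}_\diamond-1\big].
\end{align}
The last sum is convex in $z$, vanishes on $[-1,1]$, and equals
$\Lambda$ at $z=\pm i$. A point of the square
$|\real z|+|\imag z|\le1$ is a convex combination of $i$ or $-i$, with
weight $|\imag z|$, and a point of $[-1,1]$. This proves
Eq.~(\ref{square}).

The square contains the disk of radius $r=(1-|\tau|)/\sqrt2$ about
$\tau$. Apply Proposition~\ref{prop_circle} with the inequality
$e^{s|\sin\phi|}-1\le s|\sin\phi|+(e^s-1-s)\sin^2\phi$ for $s=\pi r$.
The result is
\begin{align}
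\mathsf F(\tau)\le\frac8r+\frac{2(e^{\pi r}-1-\pi r)}{r^2}.
\end{align}
The second term increases with $r$ and is less than 25 at
$r=1/\sqrt2$, which gives Eq.~(\ref{Fbound}). Finally,
$\int\psi^2d\tau=1$, $4\int\psi'^2d\tau=10$, and
$\int\psi^2(1-|\tau|)^{-1}d\tau=55/32<2$. The denominator of
$\mathsf B$ is therefore less than $24+25+10<64$.
\end{proof}

\section{\label{sec_pointer}Pointer measurement}

Define a \emph{probe} to be a linear functional on maps of the form
\begin{align}
\xi(\mathcal X)=\trace\big[U(\mathcal X\otimes\mathcal I)
(\ket{\chi_0}\bra{\chi_1})\big],
\label{probe}
\end{align}
where $\mathcal I$ is the identity map of a finite-dimensional
ancilla, $\chi_0$ and $\chi_1$ are unit vectors, and $\norm U\le1$.
The set $\Xi$ of probes is convex, because two probes can be mixed by
taking the direct sum of their ancillas. By the Schmidt decomposition,
an ancilla of the input dimension always suffices. The vectors then
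range over a compact set and $U$ over a weak-* compact set, so $\Xi$
is compact under pointwise convergence. The definition of the diamond
norm gives
\begin{align}
\norm{\mathcal X}_\diamond=\max_{\xi\in\Xi}\real\xi(\mathcal X).
\label{dualnorm}
\end{align}

Choose a probe for each channel, and define the real \emph{signal}
$S_t$ and \emph{noise} $N_t\ge0$ by
\begin{align}
\xi_t[\mathcal E_t(\theta)]=1-N_t(\theta)+iS_t(\theta).
\label{SN}
\end{align}
Both are affine in $\theta$. The next proposition adds the signals
coherently. The mean of the outcome is exactly linear in them, so
there is no phase to unwrap and no operating point to find.

\begin{proposition}[Pointer measurement]
\label{prop_pointer}
Let $g_1,\dots,g_n\in\mathbb R^d$. Let $\varphi$ be a real,
normalized, Lipschitz wavefunction on $\mathbb R^d$ with compact
support, on which $|g_t\cdot y|\le1/2$ for all $t$. There is a
strategy, depending only on $\varphi$, the $g_t$, and the probes,
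whose outcome $X\in\mathbb R^d$ obeys, for any channels and any
$w\in\mathbb R^d$,
\begin{align}
\expect X&=\sum_tg_tS_t,
\label{mean}
\\
\var(w\cdot X)&\le\int\left[(w\cdot\nabla\varphi)^2+
\sum_t\frac{2N_t(w\cdot g_t)^2}{1-4(g_t\cdot y)^2}\varphi^2\right]d^dy.
\label{variance}
\end{align}
\end{proposition}

\begin{proof}
First convert each channel to a qubit channel. With one more ancilla
qubit, $U$ in Eq.~(\ref{probe}) can be dilated to a unitary. Given a
control qubit, prepare $\ket{\chi_j}$ if the control is $\ket j$,
apply $\mathcal E_t$, apply the unitary if the control is $\ket0$, and
discard everything but the control. The populations of the control are
unchanged, while $\ket0\bra1$ is multiplied by $\xi_t(\mathcal E_t)$.
In terms of Pauli operators, the resulting channel is
\begin{align}
\mathcal D_t(\varrho)=\varrho+\frac{iS_t}{2}[\sigma_z,\varrho]
-\frac{N_t}{2}(\varrho-\sigma_z\varrho\sigma_z).
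\end{align}

For $|s|\le1/2$, put $\alpha=\arccos(2s)$ and
$O_s=\exp(i\alpha\sigma_y/2)$, so that
$O_s^\dagger\sigma_zO_s=\sigma_z\cos\alpha+\sigma_x\sin\alpha$.
Prepare a pointer with position $y$ and wavefunction $\varphi$. For
each $t$, take a fresh qubit in $\ket0$ and apply $O_s$,
$\mathcal D_t$, and $O_s^\dagger$ in turn. The two rotations are
controlled by the pointer through $s=g_t\cdot y$. At the end, measure
the pointer momentum $X=-i\nabla$.

Let $V_t$ be an isometric dilation of $\mathcal D_t$ and put
$\eta_t(s)=O_s^\dagger V_tO_s\ket0$. These unit vectors have overlaps
\begin{align}
\braket{\eta_t(s')|\eta_t(s)}
&=\trace\big[O_s^\dagger
\mathcal D_t(O_s\ket0\bra0O_{s'}^\dagger)O_{s'}\big]
\nonumber\\
&=1+iS_t(s-s')-\frac{N_t}{2}\big[1-\cos(\alpha-\alpha')\big],
\end{align}
where $\alpha'=\arccos(2s')$. Differentiation at $s'=s$ gives
\begin{align}
\braket{\eta_t|\dot\eta_t}&=iS_t,
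&
\norm{\dot\eta_t}^2&=\frac{2N_t}{1-4s^2},
\end{align}
where the dot denotes $d/ds$. Thus
$\eta_t^\perp\equiv-i\dot\eta_t-S_t\eta_t$ is orthogonal to $\eta_t$
and has norm at most $\norm{\dot\eta_t}$.

A purification of the final pointer state is
$\Phi(y)=\varphi(y)\bigotimes_t\eta_t(g_t\cdot y)$. Its gradient is
square integrable, because $\varphi$ is Lipschitz and vanishes where
$|g_t\cdot y|\ge1/2$. With $\bar X=\sum_tg_tS_t$,
\begin{align}
w\cdot(-i\nabla-\bar X)\Phi
=-i(w\cdot\nabla\varphi)\bigotimes_t\eta_t
+\varphi\sum_t(w\cdot g_t)\,\eta_t^\perp\otimes
\bigotimes_{t'\ne t}\eta_{t'}.
\end{align}
The inner product of this vector with $\Phi$ is
$-i\int\varphi\,w\cdot\nabla\varphi\,d^dy=0$, which proves
Eq.~(\ref{mean}). The $n+1$ terms on the right are mutually orthogonal
at each $y$, and their squared norms give Eq.~(\ref{variance}).
\end{proof}

The operations for different $t$ commute, so the channels may be used
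in parallel or in any order. For $d=1$ and $g_t=1$, the right-hand
side of Eq.~(\ref{variance}) is the average energy of a particle in
the potential $2N/(1-4y^2)$, where $N=\sum_tN_t$. The upper bound
therefore has a wave picture of its own. A similar potential appears
in the optimization of the Fisher information under dephasing
\cite{knysh14}.

Take $\varphi=\sqrt2\cos\pi y$ on $|y|\le1/2$. Since
$\cos\pi y\le1-4y^2$ there, I obtain
\begin{align}
\expect X&=S\equiv\sum_tS_t,
&
\var X&\le\pi^2+\frac{8N}{\pi}.
\label{scalar}
\end{align}

\section{\label{sec_lines}Least favorable lines}

It remains to find probes that make $S$ track $\beta$ over the whole
of $\Theta$ while keeping $N$ small. I use the following minimax
theorem \cite{fan53}. Let $A$ be compact and convex and let $B$ be
convex. If a real function $J$ on $A\times B$ is affine in each
argument and continuous in the first, then
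$\max_A\inf_BJ=\inf_B\max_AJ$.

\begin{proposition}
\label{prop_dual}
Suppose that $a,m\ge0$ and $u(v)\le m+a\Lambda(\theta,v)$ for every
chord. Then there are probes and a constant $c$ such that
\begin{align}
|c+aS(\theta)-\beta(\theta)|+aN(\theta)\le m
\qquad\text{for all }\theta\in\Theta.
\label{tracking}
\end{align}
\end{proposition}

\begin{proof}
For a tuple $\xi$ of probes and a chord, define
\begin{align}
J(\xi;\theta,v)=a\sum_t
\big\{\real\xi_t[\mathcal E_t(\theta-iv)]-1\big\}-u(v).
\end{align}
By Eq.~(\ref{dualnorm}), $\max_\xi J=a\Lambda-u\ge-m$ for every chord.
The minimax theorem supplies a single $\xi$ with $J\ge-m$ for all
chords.

Put $b=aS-\beta$ and $\theta_\pm=\theta\pm v$. Since $b$ and $N$ are
affine,
\begin{align}
2J=b(\theta_+)-b(\theta_-)-aN(\theta_+)-aN(\theta_-).
\end{align}
Any two points of $\Theta$ are the ends of a chord, so
\begin{align}
\sup_\Theta\,(b+aN-m)\le\inf_\Theta\,(b-aN+m).
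\end{align}
Any number $-c$ between the two sides gives Eq.~(\ref{tracking}).
\end{proof}

\begin{theorem}[Least favorable lines]
\label{thm_main}
For every convex model of channels and every affine $\beta$,
\begin{align}
\frac{\mathsf M^2}{64}\le\mathsf B_*\le\mathsf R_*\le\mathsf M^2.
\end{align}
If $\mathsf M$ is finite, a pointer measurement with an estimator of
the form $\check\beta=c+aX$ has risk at most $\mathsf M^2$ everywhere.
\end{theorem}

\begin{proof}
The first inequality is Proposition~\ref{prop_lower}, optimized over
chords, and the second is Eq.~(\ref{BCRB}). For the third, assume
$\mathsf M<\infty$. As $\Lambda$ is convex and $u$ is linear,
$\mathsf M(s)$ is nonnegative, nondecreasing, and concave on $s\ge0$.
It is therefore finite and has a supporting line at $s=\pi$. In other
words, there are $a,m\ge0$ with
\begin{align}
\mathsf M(s)&\le m+as\quad\text{for all }s\ge0,
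&
\mathsf M&=m+\pi a.
\end{align}
Take the probes and $c$ from Proposition~\ref{prop_dual}, and the
measurement of Eq.~(\ref{scalar}). The bias of $c+aX$ is at most $m$
in magnitude, and $aN\le m$. Hence
\begin{align}
\mathsf R(\theta)\le m^2+\pi^2a^2+\frac{8}{\pi}am
\le(m+\pi a)^2=\mathsf M^2.
\label{final}
\end{align}
\end{proof}

Reference~\cite{tsang20} improves Eq.~(\ref{BCRB}) by allowing
multidimensional priors and curved flows. Theorem~\ref{thm_main} shows
that, in a convex model, no such refinement and no other type of bound
can raise the limit on the root-mean-square error by more than a
factor of 8. The limit is also computable. The diamond norm is given
by a semidefinite program \cite{watrous}. For identical
finite-dimensional channels and a set $\Theta$ defined by linear
matrix inequalities, $\mathsf M$ is therefore one semidefinite program
whose size does not grow with $n$.

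For states, the pointer can be dispensed with. A probe is then
$\xi(\varrho)=\trace U\varrho$, where $U=A+iY$ with $A$ and $Y$
Hermitian. As $A^2+Y^2=(U^\dagger U+UU^\dagger)/2\le1$, one has
$Y^2\le2(1-A)$. Measuring each $Y$ separately and summing the results
gives mean $S$ and variance at most $2N$, so Eq.~(\ref{final}) still
holds. For identical copies, the $U$'s can be replaced by their
average. In incoherent imaging, for example, the one-photon state is
linear in the normalized object intensity. For any convex class of
objects and any linear feature, the sample mean of one fixed
one-photon observable thus comes within a factor of 8 of the best
collective measurement, however slow the convergence.

\section{\label{sec_time}Continuous-time sensing}

\subsection{Basics}

Let a finite-dimensional sensor obey
$d\varrho/dt=\mathcal L(\theta,t)\varrho$ for $0\le t\le T$, where the
Lindblad generator $\mathcal L$ is affine in $\theta$. The parameter
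may include both the Hamiltonian and the dissipator, as functions of
time. A strategy may interrupt the evolution at any finite set of
times with arbitrary operations on the sensor and noiseless ancillas.

The role of $\norm{\cdot}_\diamond-1$ passes to the logarithmic norm
\begin{align}
\ell(\mathcal X)\equiv\lim_{\delta\downarrow0}
\frac{\norm{\mathcal I+\delta\mathcal X}_\diamond-1}{\delta}
=\max_{\xi\in\Xi_1}\real\xi(\mathcal X),
\qquad
\Xi_1\equiv\{\xi\in\Xi:\xi(\mathcal I)=1\}.
\label{lognorm}
\end{align}
The second expression is the directional derivative of the maximum in
Eq.~(\ref{dualnorm}), and $\Xi_1$ is again compact and convex. The
function $\ell$ is sublinear and Lipschitz, and it vanishes on
Lindblad generators. The propagator of a generator $\mathcal X(t)$ has
diamond norm at most $\exp\int\ell[\mathcal X(t)]dt$
\cite{soderlind06}. Define
\begin{align}
\Lambda(\theta,v)\equiv\int_0^T\ell[\mathcal L(\theta+iv,t)]dt,
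\end{align}
and define $\mathsf M$ by Eq.~(\ref{modulus}).

\begin{theorem}
\label{thm_time}
Let $\Theta$ be a compact convex subset of a normed space, let $\beta$
be affine and continuous, and let $\mathcal L$ be jointly continuous.
Then $\mathsf M^2/64\le\mathsf B_*\le\mathsf R_*\le\mathsf M^2$.
\end{theorem}

\begin{proof}
Along a chord, the final operator $\varrho(z)=\sum_k\varrho_kz^k$ is
entire in trace norm. Thus $\sum_kr^k\norm{\varrho_k}_1<\infty$ for
all $r$, and $f(x|z)$ is entire for almost every $x$. Moreover,
\begin{align}
\int|f(x|z)|d\mu\le\exp\int_0^T\ell[\mathcal L(\theta+zv,t)]dt.
\label{growth}
\end{align}
The exponent is convex in $z$, vanishes on $[-1,1]$, and equals
$\Lambda$ at $\pm i$. Proposition~\ref{prop_lower} therefore holds as
before. This part does not use compactness.

For the upper bound, divide $[0,T]$ into steps $I_k$ of length
$\delta$ that start at times $t_k$. Let $\mathcal E_k(\theta)$ be the
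propagator of a step and let
$\tilde{\mathcal E}_k(\theta)=\mathcal I+\delta\mathcal L(\theta,t_k)$
be its affine approximation. Since the propagators are contractions,
\begin{align}
\Delta(\theta)\equiv
\sum_k\norm{\mathcal E_k-\tilde{\mathcal E}_k}_\diamond
\le\sum_k\int_{I_k}
\norm{\mathcal L(\theta,t)-\mathcal L(\theta,t_k)}_\diamond dt
+T\delta\sup_t\norm{\mathcal L(\theta,t)}_\diamond^2.
\label{Delta}
\end{align}
By uniform continuity, $\Delta\to0$ uniformly as $\delta\to0$, and the
Riemann sums for $\Lambda$ converge uniformly over chords.

Choose $a$ and $m$ as in Theorem~\ref{thm_main}. Repeat the proof of
Proposition~\ref{prop_dual} with $\tilde{\mathcal E}_k$ in place of
the channels, $\Xi_1$ in place of $\Xi$, and Eq.~(\ref{lognorm}) in
place of Eq.~(\ref{dualnorm}). This gives probes with
\begin{align}
|c+a\tilde S(\theta)-\beta(\theta)|+a\tilde N(\theta)\le m+o(1)
\qquad\text{uniformly on }\Theta,
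\label{tracking2}
\end{align}
where $\tilde S$ and $\tilde N\ge0$ are computed from the
$\tilde{\mathcal E}_k$. They differ from the true $S$ and $N$ by at
most $\Delta$. Proposition~\ref{prop_pointer} applies to the true
propagators, so Eq.~(\ref{final}) holds up to a term that vanishes
with $\delta$.
\end{proof}

\subsection{Heisenberg limit}

The constant in the upper bound cannot be reduced, because it is exact
in the Heisenberg regime. The proof adapts the bandwidth argument of
Ref.~\cite{gorecki20} to noisy dynamics, and its last step is
Bohman's inequality \cite{bohman60}.

\begin{theorem}[Heisenberg limit with nuisance parameters]
\label{thm_HL}
In Theorem~\ref{thm_time}, let $\mathcal L$ be independent of time and
let $\beta$ be nonconstant. Define
\begin{align}
\mathsf h\equiv\sup_{\theta\pm v\in\Theta,\ u(v)>0}
\frac{u(v)}{\ell[\mathcal L(\theta+iv)]}\in(0,\infty].
\end{align}
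Then $T\sqrt{\mathsf R_*}\le\pi\mathsf h$ for every $T$, and
$T\sqrt{\mathsf R_*}\to\pi\mathsf h$ as $T\to\infty$.
\end{theorem}

\begin{proof}
The upper bound follows from $\mathsf M\le\pi\mathsf h/T$. For the
lower bound, fix a chord with $u(v)>0$ and a number
$\ell_0>\ell[\mathcal L(\theta+iv)]$, and put $L=T\ell_0$. Draw $\tau$
uniformly from $[-1,1]$, and let
$W=L[\check\beta-\beta(\theta+\tau v)]/u(v)$ be the scaled error of
any strategy. It suffices to show that
$\liminf_{T\to\infty}\expect W^2\ge\pi^2$.

The characteristic function of $W$ is
\begin{align}
\expect e^{ikW}=\frac12\int_{-1}^1dz\,e^{-ikLz}
\int e^{ikL[\check\beta(x)-\beta(\theta)]/u(v)}f(x|z)d\mu(x).
\end{align}
For $k>1$, move the contour to the two segments from $-1$ to $-i$ to
$1$. Equation~(\ref{square}) then gives
$|\expect e^{ikW}|\le\sqrt2/[(k-1)L]$.

Suppose that $\expect W^2$ stays below a constant smaller than $\pi^2$
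along a sequence $T\to\infty$. A subsequence converges in law to a
variable $W_\infty$ with $\expect W_\infty^2<\pi^2$. Its
characteristic function is twice continuously differentiable and
vanishes, with its second derivative, for $|k|\ge1$. The Fej\'er
kernel
\begin{align}
D_p(w)=\sum_{|j|<p}(1-|j|/p)e^{ij(w-\pi)}\ge0
\end{align}
therefore satisfies $\expect D_p(W_\infty)=1$ and
$\expect[W_\infty^2D_p(W_\infty)]=\expect W_\infty^2$. As
$p\to\infty$, $D_p\to0$ uniformly on compact subsets of $(-\pi,\pi)$.
It follows that $\expect W_\infty^2\ge\pi^2$, a contradiction.
\end{proof}

Heisenberg scaling is thus possible uniformly over the unknown noise
and the unknown Hamiltonian terms if and only if $\mathsf h<\infty$.
For a noiseless Hamiltonian $\sum_a\theta^aq_a$, with $\hbar=1$, the
denominator in $\mathsf h$ is the difference between the largest and
smallest eigenvalues of $\sum_av^aq_a$. The limit is then $\pi$ times
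the local limit of Gross and Caves \cite{gross21}.

\subsection{Waveform estimation}

Now let $\theta\in C[0,T]$ be a waveform that acts on $n$ identical
sensors, each with generator
\begin{align}
\mathcal L(\theta,t)=\mathcal L_0-i\theta(t)[q,\cdot\,].
\end{align}
The Hermitian operator $q$ and the Lindblad generator $\mathcal L_0$
are known but arbitrary. Both $i[q,\cdot\,]$ and $-i[q,\cdot\,]$ are
Lindblad generators, so Eq.~(\ref{lognorm}) shows that
$\xi([q,\cdot\,])$ is real for every $\xi\in\Xi_1$. Consequently,
neither $\Lambda$ nor $\tilde N$ depends on $\theta$. Since the
diamond norm is multiplicative under tensor products \cite{watrous},
\begin{align}
\Lambda(v)&=n\int_0^T\lambda[v(t)]dt,
&
\lambda(s)&\equiv\ell(\mathcal L_0+s[q,\cdot\,]).
\end{align}
The sensor enters only through the convex function $\lambda$ of one
real variable.

Let the prior be any centered Gaussian process with continuous paths,
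and let $\beta$ be a continuous linear functional on $C[0,T]$. I use
the following standard facts \cite{bogachev,ledoux}. The covariance
operator has positive eigenvalues $p_1\ge p_2\ge\dots$ with continuous
orthonormal eigenfunctions $e_j$. The coefficients
$\theta_j=\int\theta e_jdt$ are independent with variances $p_j$. The
series $\sum_j\theta_je_j$ converges to $\theta$ in mean square with
respect to the supremum norm $\norm\cdot_\infty$, and
$\norm\theta_\infty$ has all moments. The prior information is the
squared Cameron-Martin norm $\norm v_G^2=\sum_jv_j^2/p_j$ of
$v=\sum_jv_je_j$. The unit ball of this norm is compact in $C[0,T]$,
and every continuous linear functional $b$ obeys
\begin{align}
\expect\,b(\theta)^2=\sup_{\norm v_G\le1}b(v)^2.
\label{CM}
\end{align}

\begin{theorem}
\label{thm_gauss}
Let $\mathsf R_G$ be the infimum of the Bayesian risk over all
strategies, and let
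\begin{align}
\mathsf M_G\equiv\sup\left\{\beta(v):\norm v_G\le1,\
n\int_0^T\lambda[v(t)]dt\le\pi\right\}.
\end{align}
Then $\mathsf M_G^2/38\le\mathsf R_G\le\mathsf M_G^2$ for every
sensor, prior, $n$, and $T$.
\end{theorem}

\begin{proof}
For $0<\norm v_G<\infty$, write $\theta=\theta^\perp+\tau v$, where
$\tau$ is Gaussian with variance $\norm v_G^{-2}$ and independent of
$\theta^\perp$. Conditioning on $\theta^\perp$ and applying
Eq.~(\ref{BCRB}) on the whole line gives
\begin{align}
\expect(\check\beta-\beta)^2\ge
\frac{\beta(v)^2}{\sup\mathsf F+\norm v_G^2},
\label{gausslower}
\end{align}
where $\sup\mathsf F$ is the largest Fisher information along $v$ at
any waveform. Every waveform is the midpoint of a chord in $C[0,T]$
along $v$. If $\Lambda(v)\le\pi$, Eq.~(\ref{Fbound}) at $\tau=0$
therefore gives $\sup\mathsf F\le37$, and the lower bound follows.

For the upper bound, use the strategy of Theorem~\ref{thm_time} for
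the Cameron-Martin unit ball, whose modulus is $\mathsf M_G$. The
function $b=c+a\tilde S-\beta$ is affine and continuous on all of
$C[0,T]$. Equations~(\ref{CM}) and (\ref{tracking2}) give
\begin{align}
\expect\,b(\theta)^2
=b(0)^2+\sup_{\norm v_G\le1}[b(v)-b(0)]^2
\le\sup_{\norm v_G\le1}b(v)^2\le m^2+o(1).
\end{align}
Also $a\tilde N\le m+o(1)$ for every waveform, as $\tilde N$ is
constant. By Eq.~(\ref{Delta}) and dominated convergence,
$\expect\Delta^2\to0$. Hence Eq.~(\ref{final}) holds for the Bayesian
risk, up to a term that vanishes with $\delta$.
\end{proof}

For a noise-limited sensor, the gap between the two bounds can be
closed. Define
\begin{align}
\mathsf K&\equiv\sup_{s\ne0}\frac{2\lambda(s)}{s^2},
&
\mathsf Q_n(\beta)&\equiv
\sup_v\frac{\beta(v)^2}{n\mathsf K\int v^2dt+\norm v_G^2}
=\sum_j\frac{\beta(e_j)^2}{n\mathsf K+1/p_j}.
\end{align}
The second quantity is the optimal Gill-Levit bound of
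Ref.~\cite{tsang20} for the constant information $n\mathsf K$. For
$\beta=\int h\theta\,dt$, a stationary prior with spectrum
$S_\theta$, and a long observation time, it takes the familiar form
$\int|\tilde h(\omega)|^2[n\mathsf K+1/S_\theta(\omega)]^{-1}
d\omega/2\pi$ \cite{twc}.

\begin{theorem}[Attainability of the waveform bound]
\label{thm_exact}
Suppose that $0<\mathsf K<\infty$. Then
$\mathsf R_G\ge\mathsf Q_n(\beta)$ for every $n$ and $\beta$.
Conversely, there are numbers $\epsilon_n\to0$ and pointer
measurements that return a waveform $\check\theta$ such that
\begin{align}
\expect\big[\beta(\check\theta)-\beta(\theta)\big]^2
\le(1+\epsilon_n)\mathsf Q_n(\beta)
\end{align}
for all continuous linear functionals $\beta$ simultaneously.
\end{theorem}

\begin{proof}
Along $v$, the exponent in Eq.~(\ref{growth}) is at most
$\frac12n\mathsf K(\imag z)^2\int v^2dt$.
Proposition~\ref{prop_circle} with $r\to0$ gives
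$\mathsf F\le n\mathsf K\int v^2dt$, and Eq.~(\ref{gausslower}) gives
the lower bound. The converse has four steps.

\emph{The probe.} Fix $0<\mathsf K'<\mathsf K$ and an $s$ with
$2\lambda(s)/s^2\ge\mathsf K'$. Let $\xi\in\Xi_1$ attain $\lambda(s)$
in Eq.~(\ref{lognorm}), and put $\kappa=\xi([q,\cdot\,])$ and
$\Gamma=-\real\xi(\mathcal L_0)\ge0$. Then
$\kappa s=\lambda(s)+\Gamma>0$, so
$\kappa^2s^2\ge4\lambda(s)\Gamma$ and
\begin{align}
\frac{2\Gamma}{\kappa^2}\le\frac1{\mathsf K'}.
\label{ratio}
\end{align}
Use this probe for every sensor and every time step. A step at time
$t$ contributes noise $\Gamma\delta$ and signal
$[\imag\xi(\mathcal L_0)-\kappa\theta(t)]\delta$, up to the error in
Eq.~(\ref{Delta}).

\emph{The wavefunction.} Fix $0<\epsilon<1/2$, and let $d$ be the
number of modes with $np_j\ge\epsilon$. Identify $y\in\mathbb R^d$
with the function $y(t)=\sum_{j\le d}y_je_j(t)$, and use the vector
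$g=(e_1(t),\dots,e_d(t))$ for a step at time $t$. I claim that there
is an admissible $\varphi$, supported in $\norm y_\infty\le\epsilon$,
such that
\begin{align}
\int(w\cdot\nabla\varphi)^2d^dy\le
\left[\frac\epsilon4+o(1)\right]n|w|^2
\label{kinetic}
\end{align}
uniformly in $w$ as $n\to\infty$.

Let $\varphi_0^2$ be the density of a centered Gaussian vector $Y$
with covariance $I/(\epsilon n)$. The left-hand side of
Eq.~(\ref{kinetic}) for $\varphi_0$ equals $\epsilon n|w|^2/4$. For
$j\le d$, the standard deviation of $Y_j$ is at most
$\sqrt{p_j}/\epsilon$. The expected norm of a sum of independent
symmetric vectors does not increase when terms are shrunk or removed
\cite{ledoux}. For any fixed $j_0$, therefore,
\begin{align}
\zeta_n\equiv\expect\norm Y_\infty\le
\frac1{\sqrt{\epsilon n}}\sum_{j\le j_0}\norm{e_j}_\infty
+\frac1\epsilon\expect\Big\lVert\sum_{j>j_0}\theta_je_j\Big\rVert_\infty.
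\end{align}
Letting $n\to\infty$ and then $j_0\to\infty$ shows that
$\zeta_n\to0$. The standard deviation of $Y(t)$ is
$\sqrt{\pi/2}\,\expect|Y(t)|\le2\zeta_n$, so the Cauchy-Schwarz
inequality gives
\begin{align}
\norm w_\infty\le|w|\sup_t\Big[\sum_{j\le d}e_j(t)^2\Big]^{1/2}
\le2\zeta_n\sqrt{\epsilon n}\,|w|.
\end{align}
Multiply $\varphi_0$ by the cutoff
$\max(0,1-\norm y_\infty/\epsilon)$. The norm of the product tends to
1, because $\zeta_n\to0$. The derivative of the cutoff along $w$ is at
most $\norm w_\infty/\epsilon=o(\sqrt n)|w|$ in magnitude. The
normalized product thus satisfies Eq.~(\ref{kinetic}).

\emph{The estimator.} Take the moments in
Proposition~\ref{prop_pointer} first in the limit $\delta\to0$. The
mean of $X_j$ is a known constant minus $n\kappa\theta_j$. Solving for
$\theta_j$ gives estimates $\tilde\theta_1,\dots,\tilde\theta_d$ that
are unbiased for every waveform. By Eqs.~(\ref{variance}),
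(\ref{ratio}), and (\ref{kinetic}), their covariance matrix given
$\theta$ is at most $CI/(n\mathsf K)$, where
\begin{align}
C=\frac{\mathsf K}{(1-4\epsilon^2)\mathsf K'}
+\frac{\mathsf K[\epsilon/4+o(1)]}{\kappa^2}.
\end{align}
Put $x_j=n\mathsf Kp_j$ and
$\check\theta=\sum_{j\le d}x_j(1+x_j)^{-1}\tilde\theta_je_j$. The
errors $\tilde\theta_j-\theta_j$ are uncorrelated with $\theta$, so
\begin{align}
\expect\big[\beta(\check\theta)-\beta(\theta)\big]^2
&\le\sum_{j\le d}\beta(e_j)^2\frac{p_j(1+Cx_j)}{(1+x_j)^2}
+\sum_{j>d}\beta(e_j)^2p_j
\nonumber\\
&\le\max(C,1+\mathsf K\epsilon)\,\mathsf Q_n(\beta),
\end{align}
where I have used $x_j<\mathsf K\epsilon$ for $j>d$.

\emph{The limits.} At fixed $n$, Eq.~(\ref{Delta}) and the convergence
of Riemann sums show that the correction to the conditional mean of
$\tilde\theta$ vanishes in mean square as $\delta\to0$. The correction
to the covariance bound vanishes in mean. These corrections add at
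most $o(1)[\sum_{j\le d}\beta(e_j)^2]^{1/2}$ to the root-mean-square
error. Since
$\sum_{j\le d}\beta(e_j)^2\le n(\mathsf K+1/\epsilon)\mathsf Q_n(\beta)$,
a small enough $\delta$ makes them negligible for all $\beta$ at once.
Finally, $\max(C,1+\mathsf K\epsilon)$ is brought arbitrarily close to
1 by taking $\mathsf K'$ near $\mathsf K$, then $\epsilon$ small, and
then $n$ large.
\end{proof}

The same estimates, for one sensor, a constant signal, and
$T\to\infty$, identify $\mathsf K$ as the largest achievable Fisher
information per unit time. It is therefore the coefficient computed in
Ref.~\cite{zhou20}. By Refs.~\cite{demkowicz17,zhou18}, it is finite
exactly when $q$ lies in the span of the identity, the jump operators
$L_a$, their adjoints, and the products $L_a^\dagger L_b$.

\subsection{Dephasing qubits}

As an example, take qubits with $q=\sigma_z/2$ and
$\mathcal L_0\varrho=\gamma(\sigma_z\varrho\sigma_z-\varrho)/2$.
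Appendix~\ref{sec_qubit} shows that
\begin{align}
\lambda(s)=
\begin{cases}
s^2/(4\gamma),&|s|<2\gamma,\\
|s|-\gamma,&|s|\ge2\gamma,
\end{cases}
\label{huber}
\end{align}
so $\mathsf K=1/(2\gamma)$. Let the parameter of interest be the
present value $\beta=\theta(T)$, and let $\Theta$ consist of the
waveforms with $\norm\theta_\infty\le A$ and
$|\theta(t)-\theta(t')|\le(D|t-t'|)^\nu$, where $0<\nu\le1$.

This class is symmetric, so the optimization in Eq.~(\ref{modulus})
runs over $v\in\Theta$. Among all $v$ with $v(T)=M>0$, the action is
least for $v(t)=\max\{0,M-[D(T-t)]^\nu\}$. If $M\le(DT)^\nu$, that
action is of order $(n/D)M^{1/\nu}\min(M,M^2/\gamma)$.
Theorem~\ref{thm_time} gives
\begin{align}
\sqrt{\mathsf R_*}\asymp\max\left\{
\left(\frac Dn\right)^{\nu/(\nu+1)},
\left(\frac{\gamma D}{n}\right)^{\nu/(2\nu+1)}\right\}
\label{holder}
\end{align}
whenever the right-hand side is at most $\min\{A,(DT)^\nu\}$. The
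implied constants depend only on $\nu$, so Eq.~(\ref{holder}) holds
throughout the crossover from the noiseless rate to the noise-limited
rate.

For a Wiener prior with $\expect\theta(t)^2=Dt$, one has
$\norm v_G^2=\int\dot v^2dt/D$ with $v(0)=0$. The unit ball satisfies
the H\"older condition with $\nu=1/2$, and it contains a linear ramp
of height $M$ and duration $M^2/D$. By Theorem~\ref{thm_gauss}, the
least Bayesian root-mean-square error is of order
$\max\{(D/n)^{1/3},(\gamma D/n)^{1/4}\}$, provided that this is at
most $\sqrt{DT}$. The first exponent agrees with the stochastic
Heisenberg limit for optical phase \cite{berry15}.

\section{Conclusion}

In a convex quantum model, the Bayesian Cram\'er-Rao bound along one
line is tight up to a universal factor, and the line is found by a
convex optimization over single uses of the channels. The dual
optimization gives the measurement. Convergence rates, including slow
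ones and those set by infinitely many nuisance parameters, can thus be
computed from one formula.

The results have limits. Convexity cannot be dropped even in classical
statistics \cite{cai04}, and the localization of a fixed number of
point sources in Ref.~\cite{tsang20} is not a convex problem. The
continuous-time theorems assume a finite-dimensional sensor with ideal
fast control, so they do not cover an oscillator under an energy
constraint. I do not claim that the factor of 8 is optimal, and the
exact risk between the Heisenberg and noise-limited regimes remains
unknown.

\appendix

\section{\label{sec_qubit}Action of a dephasing qubit}

The map $\mathcal I+\delta(\mathcal L_0+s[q,\cdot\,])$ multiplies the
matrix elements of its input by
\begin{align}
C_{00}&=C_{11}=1,
&
C_{01}&=1+\delta(s-\gamma),
&
C_{10}&=1-\delta(s+\gamma).
\end{align}
Expand $\chi_0$ and $\chi_1$ in the qubit basis, and let $a_j$ and
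$b_j$ be the norms of their components. The trace norm of the output
is that of the matrix $Y_{jk}=a_jC_{jk}b_k$. For a $2\times2$ matrix,
$\norm Y_1^2=\trace Y^\dagger Y+2|\det Y|$. Uniformly in the unit
vectors $a$ and $b$, this gives
\begin{align}
\norm Y_1&=1+\delta(sr_+r_--\gamma r_-^2)+O(\delta^2),
&
r_\pm&\equiv a_0b_1\pm a_1b_0.
\end{align}
Here $|r_\pm|\le1$. The choice $b=(a_1,a_0)$ gives $r_+=1$ and allows
any $r_-\in[-1,1]$. Hence
$\lambda(s)=\max_{0\le r\le1}(|s|r-\gamma r^2)$, which is
Eq.~(\ref{huber}).

\end{document}
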